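\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{titlesec}
\allowdisplaybreaks
\numberwithin{equation}{section}
\titleformat*{\section}{\large\bfseries}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
{\large Smoothness and non-analyticity of the integrated density of states of the Anderson model when the Cauchy distribution acts on a fraction of the sites}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

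\noindent{\bf Abstract:}
We study the Anderson model on $\ell^2(\Z^d)$ with single site distribution $(1-p)\mu_0+p\,\mu_1*\mu_2$, where $\mu_1$ is the Cauchy distribution of width $\lambda$. For $p=1$ the integrated density of states (IDS) is known to be real analytic. We show that in $d\ge2$ it remains infinitely differentiable on the whole line for every $p>0$ and $\lambda>0$, provided $\mu_0$ and $\mu_2$ have finite moments of all orders. The measure $\mu_0$ may have atoms, and no localization is assumed. Analyticity, however, is lost. If $0<p<1$ and $\mu_0$ has an atom at $a$, then in every dimension, and for all $\lambda$ outside a set of logarithmic capacity zero, the IDS is analytic at no point of $[a-2d,a+2d]$. Smoothness can fail if $d=1$ or if the moment assumption is dropped.

\medskip
\noindent{\bf MSC (2020):} 47B80, 82B44, 81Q10, 30B40.\\
{\bf Keywords:} Anderson model, integrated density of states, Cauchy distribution, natural boundary, discrete unique continuation.

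\section{Introduction}
Let $H^\omega$ be the Anderson Hamiltonian on $\ell^2(\Z^d)$,
\begin{equation}\label{model}
(H^\omega\psi)(n)=(\Delta\psi)(n)+\omega_n\psi(n),\qquad (\Delta\psi)(n)=\sum_{k\sim n}\psi(k),
\end{equation}
where the sum runs over the $2d$ nearest neighbours of $n$. The variables $\omega_n$ are independent, with single site distribution (SSD)
\begin{equation}\label{ssd}
\mu=(1-p)\,\mu_0+p\,\mu_1*\mu_2,\qquad d\mu_1(x)=\frac{\lambda\,dx}{\pi(x^2+\lambda^2)}.
\end{equation}
Here $0<p\le1$, $\lambda>0$, and $\mu_0,\mu_2$ are probability measures on $\R$. Write $\{e_n\}$ for the standard basis and $E_{H^\omega}(\cdot)$ for the spectral projections. The density of states measure and the integrated density of states (IDS) are
\begin{equation}\label{ids}
\nu(\cdot)=\EE\big\langle e_0,E_{H^\omega}(\cdot)e_0\big\rangle,\qquad \mathcal N(E)=\nu(-\infty,E].
\end{equation}

For $p=1$, Dolai \cite{D} proved that $\nu=\mu_1*\nu_2$, where $\nu_2$ is the density of states measure for the SSD $\mu_2$. So adding an independent Cauchy variable at every site makes the IDS of any Anderson model real analytic. We ask what remains of this when the Cauchy variable is added only at a random fraction $p$ of the sites. That is the case $\mu_0=\mu_2$ of (\ref{ssd}). The SSD then keeps every atom of $\mu_0$, and for small $p$ most of its mass can be atomic.

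Our first result says that smoothness survives in two or more dimensions, under a moment condition.

\begin{thm}\label{smooth}
Let $d\ge2$, and let $\mu_0$ and $\mu_2$ have finite moments of all orders. Then $\mathcal N\in C^\infty(\R)$ for every $0<p\le1$ and every $\lambda>0$.
\end{thm}

\noindent The second says that, apart from exceptional values of $\lambda$, a single atom destroys analyticity on a whole band of energies.

\begin{thm}\label{nonan}
Let $d\ge1$ and $0<p<1$, and let $\mu_0,\mu_2$ be arbitrary. There is a set $\mathcal X\subset(0,\infty)$ of logarithmic capacity zero, depending on $d,p,\mu_0,\mu_2$, with the following property. If $\lambda\notin\mathcal X$ and $\mu_0(\{a\})>0$, then $\mathcal N$ is real analytic at no point of $[a-2d,a+2d]$.
\end{thm}

\begin{rem}
A set of capacity zero has Hausdorff dimension zero, so Theorem \ref{nonan} applies in particular to Lebesgue almost every $\lambda$. We do not know whether $\mathcal X$ can be taken empty.
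\end{rem}

\noindent The spectrum of $H^\omega$ is almost surely $\R$. For atomic $\mu_0$ the IDS nevertheless records the set
\[
\Sigma_0=[-2d,2d]+\supp\mu_0,
\]
which is the almost sure spectrum of the model with $p=0$.

\begin{cor}\label{sing}
For every $\lambda>0$ the function $\mathcal N$ is real analytic on $\R\setminus\Sigma_0$. If $0<p<1$, $\lambda\notin\mathcal X$ and the atoms of $\mu_0$ are dense in its support, then the set of points where $\mathcal N$ is not analytic is exactly $\Sigma_0$.
\end{cor}

\noindent For $p=1$ the formula of \cite{D} gives $|\hat\nu(t)|\le e^{-\lambda|t|}$ for the Fourier transform of $\nu$. After dilution the decay lies strictly between polynomial and exponential.

\begin{cor}\label{fourier}
Let $d\ge2$ and $0<p<1$, and let $\mu_0,\mu_2$ have compact support. Then $\hat\nu(t)=O(|t|^{-k})$ for every $k$. If in addition $\mu_0$ has an atom and $\lambda\notin\mathcal X$, then there is no $c>0$ with $\hat\nu(t)=O(e^{-c|t|})$.
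\end{cor}

\begin{rem}
The simplest example is $\mu=(1-p)\delta_0+p\mu_1$ with $0<p<1$ and $d\ge2$. For $\lambda\notin\mathcal X$ its density of states is smooth on $\R$, analytic for $|E|>2d$, and nowhere analytic on $[-2d,2d]$.
\end{rem}

\begin{rem}
The result for $p=1$ holds in every dimension and for every $\mu_2$. For $p<1$, Theorem \ref{smooth} is false in $d=1$, and it is false in every dimension if nothing is assumed about the tails. The examples are in the Appendix. We do not claim that moments of all orders are necessary.
\end{rem}

The exact computation of the density of states for Cauchy disorder is due to Lloyd \cite{L}. Kirsch--Krishna \cite{KK} extended it to other models, and Dolai \cite{D} to convolutions. In these works the Cauchy variables cover the whole space, so averaging over them shifts the energy by $i\lambda$.

For other distributions, analyticity or smoothness at high disorder was obtained by Constantinescu--Fr\"ohlich--Spencer \cite{CFS} and Bovier--Campanino--Klein--Perez \cite{BCKP}. Disertori--Fresta--Schonlau \cite{DFS} recently treated correlated heavy tailed potentials. Dolai--Krishna--Mallick \cite{DKM} showed that in the localized regime the IDS is almost as smooth as the SSD, and they point out that their method needs a complete covering condition. These results assume regularity of the disorder. In one dimension, Simon--Taylor \cite{ST} proved that the IDS can be much smoother than the SSD, for example $C^\infty$ for the uniform distribution.

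Less is known when the SSD has atoms. The IDS is log-H\"older continuous by Craig--Simon \cite{CS}. Veseli\'c \cite[Theorem 2.7]{V} proved Lipschitz continuity near $E$ if the SSD has a bounded density on a neighbourhood of $[E-2d,E+2d]$. Kaminaga--Krishna--Nakamura \cite{KKN} proved local analyticity when the SSD is analytic on a suitable interval and possibly singular elsewhere. These two results work away from the atoms, whereas our concern is with the energies within distance $2d$ of an atom. Chulaevsky \cite{Ch} obtained smoothness from discrete random amplitudes by using single site potentials of infinite range. Elgart--Sodin \cite{ES} studied potentials supported on a periodic subset of the lattice and mentioned random subsets as a further direction. We have not found in the literature a model (\ref{model}) in $d\ge2$ whose SSD has an atom and whose IDS is proved to be smooth on $\R$. Nor have we found one whose IDS is proved to be smooth and nowhere analytic on an interval.

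Both proofs start from Lloyd's averaging, which replaces the Cauchy variables by the absorbing potential $-i\lambda$ on a Bernoulli set $A$. For Theorem \ref{smooth} we show that approximate solutions of the Schr\"odinger equation cannot avoid $A$ (Proposition \ref{obs}). Lower bounds on the number of sites where a solution is not small are known from Buhovsky--Logunov--Malinnikova--Sodin \cite{BLMS}, Ding--Smart \cite{DS} and Li--Zhang \cite{LZ}; see \cite{LSZ,LLZ} for recent work in higher dimensions. We need only a weak bound of this kind. But $A$ has to meet these sites for all approximate solutions at once, including those that depend on $A$. We achieve this by revealing $A$ in $4d+1$ rounds, each of which reduces the dimension of the space of solutions not yet controlled.

For Theorem \ref{nonan} we make $\lambda$ complex. An argument of the kind used for separately analytic functions by Hartogs and Siciak \cite{Si} carries analyticity in the energy from a set of $\lambda$ of positive capacity up to $\lambda=\infty$. There the model becomes quantum percolation, whose finite clusters are known to produce a dense set of jumps in the IDS \cite{KE,CCFST}. The jumps alone give no contradiction. The contradiction comes from the first order term in $1/\lambda$, which measures how slowly the states of a large cluster are absorbed.

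\section{Proof of the results}
We first remove the Cauchy variables, then prove the sampling estimate behind Theorem \ref{smooth}, and finally turn to analyticity. For $x\in\Z^d$ let $|x|$ be the maximum norm, and put $\Lambda_L=\{x:|x|\le L\}$. The coordinate vectors of $\Z^d$ are $\be_1,\dots,\be_d$. We write $\|\psi\|_S^2=\sum_{x\in S}|\psi(x)|^2$, and $\C^+$ is the open upper half-plane.

Let $A\subset\Z^d$ be a Bernoulli set of density $p$, meaning that it contains each site independently with probability $p$. Let $P$ be multiplication by $1_A$. Let $v_n,c_n,v_n'$ have laws $\mu_0,\mu_1,\mu_2$, independently of each other and of $A$. Put
\begin{equation}\label{h}
h=\Delta+u,\qquad u_n=\begin{cases}v_n,&n\notin A,\\ v_n',&n\in A.\end{cases}
\end{equation}
We realize the potential in (\ref{model}) as $\omega_n=u_n+1_A(n)c_n$. We often use the following fact: if $V$ is a complex potential with $\im V\le0$ and $z\in\C^+$, then $\Delta+V-z$ has an inverse of norm at most $1/\im z$.

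\begin{lem}\label{lloyd}
For $z\in\C^+$,
\begin{equation}\label{m}
m_\lambda(z):=\int\frac{d\nu(x)}{x-z}=\EE\big\langle e_0,(h-i\lambda P-z)^{-1}e_0\big\rangle .
\end{equation}
\end{lem}
\begin{proof}
Fix $A$ and $u$, and keep only the variables $c_n$ with $n\in A\cap\Lambda_L$. The matrix element of the resolvent is bounded and holomorphic in each of them on the closed lower half-plane. By the Poisson formula, integration against $\mu_1$ evaluates it at $c_n=-i\lambda$. Now let $L\to\infty$. On both sides the resolvents converge strongly, because they are uniformly bounded and the finitely supported vectors form a core. Dominated convergence gives (\ref{m}).
\end{proof}

\noindent For a real energy $E$ put
\[
W_x=v_x-E,\qquad D=\Delta+W.
\]
Note that $D$ is independent of $A$. The main step towards Theorem \ref{smooth} is the following estimate. What matters in it is that $\kappa$ is arbitrary, while $C_d$ does not depend on $\kappa$.

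\begin{prop}\label{obs}
Let $d\ge2$ and $0<p\le1$, let $\mu_0$ have finite moments of all orders, and put $C_d=9(4d+1)$. For all $\kappa,E_*>0$ there is $R_0$ such that the following holds for each $|E|\le E_*$ and each integer $R\ge R_0$. With probability at least $1-e^{-\kappa R}$, every $\psi:\Z^d\to\C$ satisfies
\begin{equation}\label{obs-eq}
|\psi(0)|\le e^{C_dR}\Big(\|D\psi\|_{\Lambda_{R^3}}+\|\psi\|_{A\cap\Lambda_{R^3}}\Big).
\end{equation}
\end{prop}

\noindent The proof uses four lemmas, in which $W$ is deterministic. Put $b_x=1+|W_x|$. We call $W$ \emph{$(M,R)$-tame} if
\begin{equation}\label{tame}
\prod_{i=1}^n b_{x_i}\le e^R\prod_{i=2}^n\big(1+|x_i-x_{i-1}|\big)^M
\end{equation}
for all $n\ge1$ and all distinct $x_1,\dots,x_n\in\Lambda_{R^3}$. In Lemmas \ref{path}--\ref{round} we fix positive integers $M$ and $K$, assume that $d\ge2$ and that $W$ is $(M,R)$-tame, and consider real functions only. The integer $R$ is large in terms of $d,M,K$; in particular $|\Lambda_{R^3}|\le e^R$. Set
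\[
N=\big\lfloor R/\log(4d\,3^M)\big\rfloor\le R .
\]
For a coordinate vector $\be$, an \emph{$\be$-path} is a sequence $y_0,\dots,y_N$ in which every step $y_{i+1}-y_i$ is either $\be$ or $\be+\be'$, with $\be'\in\{\pm\be_1,\dots,\pm\be_d\}\setminus\{-\be\}$. The first lemma is the cone property of \cite[Section 2]{LZ}, with an error term.

\begin{lem}\label{path}
Suppose that $|\psi(y)|\ge a>0$ and that $|D\psi|\le\frac12ae^{-2R}$ on $y+\Lambda_{2R}\subset\Lambda_{R^3}$. For each coordinate vector $\be$ there is an $\be$-path starting at $y$ on which $|\psi|\ge ae^{-2R}$.
\end{lem}
\begin{proof}
Given $y_i$, choose the allowed step that maximizes $|\psi(y_{i+1})|$. The definition of $D$ at $x_i=y_i+\be$ gives
\[
|\psi(y_i)|\le|D\psi(x_i)|+2d\,b_{x_i}|\psi(y_{i+1})| .
\]
So $|\psi(y_{i+1})|\ge|\psi(y_i)|/(4d\,b_{x_i})$ as long as $|\psi(y_i)|\ge ae^{-2R}$. The $x_i$ are distinct and $|x_i-x_{i-1}|\le2$. By induction and (\ref{tame}),
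\[
|\psi(y_i)|\ge ae^{-R}(4d\,3^M)^{-i}\ge ae^{-2R}\qquad\text{for }i\le N.\qedhere
\]
\end{proof}

\noindent One path gives a number of sites proportional to $R$. We need an arbitrarily large multiple of $R$, and this is where $d\ge2$ enters. For exact solutions with bounded potential in $d=3$, a much stronger bound is \cite[Theorem 1.3]{LZ}.

\begin{lem}\label{super}
Suppose that $|\psi(y)|\ge1$ and that $|D\psi|\le e^{-5R}$ on $y+\Lambda_{R^2}\subset\Lambda_{R^3}$. Then the set
\[
S=\{x\in y+\Lambda_{R^2}:|\psi(x)|\ge e^{-4R}\}
\]
has more than $KR$ elements.
\end{lem}
\begin{proof}
Assume $|S|\le KR$. Put $s(x)=x\cdot(\be_1+\be_2)$ and $t(x)=x\cdot(\be_1-\be_2)$.

\smallskip
\emph{Step 1.} We claim that, possibly after permuting the coordinates, there are points $z_1,\dots,z_j$ along which both $s$ and $t$ strictly increase, with
\begin{equation}\label{chain}
j\ge cR,\qquad |z_i-y|\le2KR,\qquad|\psi(z_i)|\ge e^{-2R},
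\end{equation}
where $c=c(d,M,K)>0$.

Let $d\ge3$, and take the $\be_1$-path from $y$ given by Lemma \ref{path} with $a=1$. After exchanging $\be_2$ and $\be_3$ if necessary, at most $N/2$ of its steps have the form $\be_1\pm\be_2$. Such steps decrease neither $s$ nor $t$, and all other steps increase both. The endpoints of the other steps are the required points.

Let $d=2$. We construct points $y_0=y,y_1,\dots$ and positive integers $\ell_1,\ell_2,\dots$ by induction. Suppose that $a:=|\psi(y_n)|\ge e^{-2R}$ and $|y_n-y|\le2KR$. Let $(\bd,\bd')=(\be_1+\be_2,\be_1-\be_2)$ for even $n$, and exchange the two vectors for odd $n$. For $k\ge0$ put
\[
\xi_k=y_n+k\bd,\qquad x_k=\xi_k+\be_1,\qquad g_k=\psi(\xi_k)+\psi(\xi_k+\bd').
\]
The neighbours of $x_k$ are $\xi_k$, $\xi_k+\bd'$, $\xi_{k+1}$ and $\xi_{k+1}+\bd'$. This gives a recursion along the diagonal, as in \cite{BLMS,DS}:
\begin{equation}\label{diag}
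g_k+g_{k+1}=D\psi(x_k)-W_{x_k}\psi(x_k).
\end{equation}
Call $k$ an \emph{exit} if, at one of the two points $x_k$ and $\xi_k+\bd'$,
\begin{equation}\label{exit}
|\psi|\ge\frac{a}{10(k+1)^2\,b_{x_k}} .
\end{equation}
If $k\le KR$ and none of $0,\dots,k$ is an exit, then (\ref{diag}) yields
\[
|\psi(\xi_k)|\ge a-\frac{2a}{10}-\sum_{l\ge1}\frac{a}{10\,l^2}-KRe^{-5R}\ge\frac a2 ,
\]
so $\xi_k\in S$. Since $|S|\le KR$, there is a first exit $k\le KR$. Let $y_{n+1}$ be a point satisfying (\ref{exit}) for this $k$, and put $\ell_{n+1}=k+1$ and $\tilde x_{n+1}=x_k$.

The points $\xi_l$ with $0\le l<\max(k,1)$ lie in $S$, and there are at least $\ell_{n+1}/2$ of them. Their first coordinates lie in $[y_n\cdot\be_1,\;y_{n+1}\cdot\be_1)$, so different stages give different points. Hence
\[
|y_{n+1}-y|\le\ell_1+\dots+\ell_{n+1}\le2KR .
\]
The point $\tilde x_i$ has the same first coordinate as $y_i$, and its second coordinate differs from that of $y_i$ by at most one. So the $\tilde x_i$ are distinct and $|\tilde x_i-\tilde x_{i-1}|\le\ell_i$. By (\ref{exit}), (\ref{tame}) and the inequality of arithmetic and geometric means,
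\begin{align*}
|\psi(y_{n+1})|&\ge e^{-R}\prod_{i=1}^{n+1}\big(10\cdot2^M\ell_i^{M+2}\big)^{-1}\\
&\ge e^{-R}\bigg(10\cdot2^M\Big(\frac{2KR}{n+1}\Big)^{M+2}\bigg)^{-(n+1)} .
\end{align*}
Since $\theta\log(1/\theta)\to0$ as $\theta\downarrow0$, this is at least $e^{-2R}$ whenever $n+1\le c'R$, for some $c'=c'(M,K)>0$. The construction therefore runs for $\lfloor c'R\rfloor$ stages. No stage decreases $s$ or $t$. The even stages increase $t$, and the odd stages increase $s$. Thus $y_0,y_2,y_4,\dots$ prove the claim.

\smallskip
\emph{Step 2.} By Lemma \ref{path} with $a=e^{-2R}$, each $z_i$ starts an $\be_2$-path $\pi_i\subset S$. We show that these paths cannot merge too quickly. Write $s_i=s(z_i)$ and $t_i=t(z_i)$, and define the depth of a site by
\[
n(x)=\#\{i:\ s_i\le s(x),\ t_i\ge t(x)\}.
\]
In each step of an $\be_2$-path, each of $s$ and $-t$ increases by $0$, $1$ or $2$, and $s-t$ increases by at least $2$. It follows that a site $x$ lies on at most $n(x)$ of the paths. It also follows that along $\pi_i$ the depth starts at $1$ and increases by at most $4$ per step.

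Fix a multiple $r$ of $4$ with $\frac c8\log\frac r4>K$. Call $i$ \emph{good} if
\[
r<i\le j-r,\qquad s_{i+r}-s_i\le N,\qquad t_i-t_{i-r}\le N .
\]
By (\ref{chain}), $s_j-s_1$ and $t_j-t_1$ are at most $8KR$. So at most $2r+16rKR/N$ indices are not good. This number is bounded in $R$, so at least $j/2$ indices are good.

Let $i$ be good, and let $x$ be the endpoint of $\pi_i$. Either $s(x)\ge s_i+N$ or $t(x)\le t_i-N$. In the first case $n(x)$ counts $i,\dots,i+r$, and in the second it counts $i-r,\dots,i$. Hence $\pi_i$ contains a site of depth in $(4l-4,4l]$ for each $l=1,\dots,r/4$. Such a site lies on at most $4l$ paths. Therefore
\[
|S|\ge\sum_{l=1}^{r/4}\frac{j/2}{4l}\ge\frac{cR}{8}\log\frac r4>KR,
\]
a contradiction.
\end{proof}

\noindent Next we pass from one function to a space of functions. Counting dimensions by restriction to double layers is a familiar device, see \cite{CS,BK}. In the next two lemmas
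\[
Q'=\Lambda_\ell,\qquad Q=\Lambda_{\ell+R^2}\subset\Lambda_{R^3},\qquad S_f=\{x\in Q:|f(x)|>e^{-7R}\}.
\]

\begin{lem}\label{space}
Let $U$ be a space of functions on $\Z^d$ of finite dimension $k\ge1$. Suppose that $\|Df\|_Q<e^{-7R}\|f\|_{Q'}$ for all nonzero $f\in U$. Then some $f\in U$ with $\|f\|_{Q'}\le1$ has $|S_f|\ge\max(KR,Nk/4)$.
\end{lem}
\begin{proof}
Let $f\in U$ with $\|f\|_{Q'}=1$. Then $|f(y)|\ge e^{-R}$ for some $y\in Q'$. Lemma \ref{super}, applied to $e^Rf$, gives $|S_f|\ge KR$. It remains to find an $f$ with $|S_f|\ge Nk/4$.

By Lemma \ref{path}, each such normalized $f$ satisfies $|f|\ge e^{-3R}$ on some $\be_1$-path in $Q$. Let $Z$ be the union of these paths. For $0\le j<N$ put
\[
Z_j=\{x\in Z:\ x\cdot\be_1\equiv j\text{ or }j+1\pmod N\}.
\]
Along a path the first coordinate increases $N$ times, by $1$ or $2$ each time. So each of the paths meets every $Z_j$. Restriction to $Z_j$ is therefore injective on $U$, and $|Z_j|\ge k$. Summing over $j$ gives $|Z|\ge Nk/2$.

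For $x\in Z$ choose a normalized $f_x\in U$ with $|f_x(x)|\ge e^{-3R}$. Put $f=|Z|^{-1}\sum_{x\in Z}\pm f_x$, with independent fair signs, so that $\|f\|_{Q'}\le1$. Whatever the other signs are, at least one choice of the sign at $x$ gives $|f(x)|\ge e^{-3R}/|Z|\ge e^{-4R}$. So the expectation of $|S_f|$ is at least $|Z|/2$.
\end{proof}

\noindent We can now carry out one round of sampling. The union bound is the one familiar from the theory of $\varepsilon$-nets \cite{HW}.

\begin{lem}\label{round}
Let $A'$ be a Bernoulli set of density $p'>0$, and let $R$ be large also in terms of $p'$. Let $F$ be a fixed space of functions on $\Z^d$, of any finite dimension $k$. With probability at least $1-e^{-p'KR/2}$ there is a subspace $U\subset F$ with $\dim U\le k/\sqrt R$ such that
\begin{equation}\label{round-eq}
\min_{f'\in U}\|f-f'\|_{Q'}\le e^{7R}\big(\|Df\|_Q+\|f\|_{A'\cap Q}\big)\qquad\text{for all }f\in F.
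\end{equation}
\end{lem}
\begin{proof}
We first count the sets $S_f$. For any $k+1$ sites there is a nontrivial relation $\sum\alpha_if(x_i)=0$ valid on $F$, and we may assume $\sum\alpha_i\ge0$. Then no $f\in F$ has $f(x_i)>e^{-7R}$ precisely for those $i$ with $\alpha_i>0$. So the family of sets $\{x\in Q:f(x)>e^{-7R}\}$, $f\in F$, shatters no set of $k+1$ points. By the Sauer--Shelah lemma \cite{Sa}, a family of subsets of $Q$ with this property has at most $(|Q|+1)^k$ members. Each $S_f$ is a union of two members, so there are at most $(|Q|+1)^{2k}$ sets $S_f$.

Put $\tau=\max\big(KR,Nk/(4\sqrt R)\big)$. The probability that $A'$ misses some $S_f$ with $|S_f|\ge\tau$ is at most
\[
(|Q|+1)^{2k}e^{-p'\tau}\le e^{-p'\tau/2}\le e^{-p'KR/2}.
\]
The first inequality holds for large $R$, uniformly in $k$, because $N/\sqrt R$ grows faster than $\log R$. Assume from now on that $A'$ meets all these sets.

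The nonnegative quadratic forms
\[
q_1(f)=\|f\|_{Q'}^2,\qquad q_2(f)=e^{14R}\big(\|Df\|_Q^2+\|f\|_{A'\cap Q}^2\big)
\]
are both diagonal in some basis $\{f_i\}$ of $F$. Let $U$ be spanned by the $f_i$ with $q_1(f_i)>q_2(f_i)$. If $f'$ is the component of $f$ in $U$, then
\[
q_1(f-f')\le q_2(f-f')\le q_2(f),
\]
which gives (\ref{round-eq}). Moreover $q_2<q_1$ on $U\setminus\{0\}$. If $\dim U>k/\sqrt R$, Lemma \ref{space} gives $f\in U$ with $q_2(f)\le q_1(f)\le1$ and $|S_f|\ge\tau$. But $q_2(f)\le1$ forces $S_f\cap A'=\emptyset$, contrary to our assumption.
\end{proof}

\noindent{\bf Proof of Proposition \ref{obs}.}
Put $q=\kappa+1$ and $B=\EE(1+E_*+|v_0|)^q$. Choose $M$ so large that $B\sum_{x\ne0}(1+|x|)^{-qM}\le\frac12$. By Markov's inequality, a given sequence of $n$ distinct sites violates (\ref{tame}) with probability at most
\[
B^ne^{-qR}\prod_{i=2}^n(1+|x_i-x_{i-1}|)^{-qM}.
\]
Summing over all sequences, $W$ fails to be $(M,R)$-tame with probability at most $2B|\Lambda_{R^3}|e^{-qR}$. For large $R$ this is at most $\frac12e^{-\kappa R}$. Fix a tame $W$. By (\ref{tame}) with $n=1$, we have $|W|\le e^R$ on $\Lambda_{R^3}$.

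Put $J=4d+1$. Realize $A$ as the union of independent Bernoulli sets $A_1,\dots,A_J$ of density $p'$, where $(1-p')^J=1-p$. Fix an integer $K>2\kappa/p'$. Let
\[
Q_i=\Lambda_{(J-i)(R^2+1)}\quad(0\le i\le J),\qquad [\psi]=\|D\psi\|_{Q_0}+\|\psi\|_{A\cap Q_0}.
\]
For large $R$ we have $Q_0\subset\Lambda_{R^3}$. We construct spaces $F_i$, depending only on $A_1,\dots,A_i$, such that for all real $\psi$
\begin{equation}\label{induct}
\dim F_i\le|Q_0|R^{-i/2},\qquad\min_{f\in F_i}\|\psi-f\|_{Q_i}\le e^{9iR}[\psi].
\end{equation}
Let $F_0$ consist of the real functions supported in $Q_0$. Given $F_i$, apply Lemma \ref{round} with $F=F_i$, $A'=A_{i+1}$ and $Q'=Q_{i+1}$. If its conclusion holds, put $F_{i+1}=U$. Here $Q$ and all its neighbouring sites lie in $Q_i$. Let $f\in F_i$ attain the minimum in (\ref{induct}), and let $f'$ attain the minimum in (\ref{round-eq}). Then
\begin{align*}
\|\psi-f'\|_{Q_{i+1}}&\le\|\psi-f\|_{Q_i}+e^{7R}\Big([\psi]+(2d+1+e^R)\|\psi-f\|_{Q_i}\Big)\\
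&\le e^{9(i+1)R}[\psi].
\end{align*}
The probability that some round fails is at most $Je^{-p'KR/2}$, which is at most $\frac12e^{-\kappa R}$ for large $R$.

Since $|Q_0|R^{-J/2}=O(R^{-1/2})$, we have $F_J=\{0\}$ for large $R$. As $Q_J=\{0\}$, (\ref{induct}) gives (\ref{obs-eq}) for real $\psi$. For complex $\psi$, multiply by a phase that makes $\psi(0)$ real and take the real part. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{smooth}.}
Fix $k\ge1$ and $E_*>0$. We prove that for all sufficiently small $\eta>0$,
\begin{equation}\label{goal}
\sup_{|E|\le E_*}\big|m_\lambda^{(k)}(E+i\eta)\big|\le k!\,\big(\eta^{-1/2}+2\big).
\end{equation}
The right side is integrable at $\eta=0$, so $m_\lambda^{(k-1)}(E+i\eta)$ then converges uniformly on $[-E_*,E_*]$ as $\eta\downarrow0$. Since $k$ and $E_*$ are arbitrary, Stieltjes inversion shows that $\nu$ has the smooth density $\rho(E)=\pi^{-1}\im m_\lambda(E+i0)$.

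Let $z=E+i\eta$, and put
\[
L=\lceil\eta^{-2}\rceil,\qquad R=\Big\lfloor\frac{\log(1/\eta)}{6C_d(k+1)}\Big\rfloor,\qquad\tilde A=A\cup(\Z^d\setminus\Lambda_L).
\]
We compare $T_z=h-i\lambda P-z$ with $\tilde T_z=h-i\lambda1_{\tilde A}-z$ by the Combes--Thomas argument. For $\varphi(x)=\frac{\eta}{16d}\min(|x|,L)$ we have $\|e^\varphi\Delta e^{-\varphi}-\Delta\|\le\eta/4$. Hence $\|e^\varphi T_{z'}^{-1}e^{-\varphi}\|\le4/\eta$ for $|z'-z|\le\eta/2$. For these $z'$ the resolvent identity gives
\[
\big|\big\langle e_0,(T_{z'}^{-1}-\tilde T_{z'}^{-1})e_0\big\rangle\big|\le\frac{2\lambda}{\eta}\,\|T_{z'}^{-1}e_0\|_{\Z^d\setminus\Lambda_L}\le\frac{8\lambda}{\eta^2}\,e^{-1/(16d\eta)} .
\]
By Lemma \ref{lloyd} and Cauchy's estimate, for small $\eta$,
\begin{equation}\label{compare}
\big|m_\lambda^{(k)}(z)\big|\le k!\,\Big(\EE\|\tilde T_z^{-1}\|^{k+1}+1\Big).
\end{equation}

Let $\mathcal E$ be the event that the translate of (\ref{obs-eq}) holds at every site of $\Lambda_L$, and that $|v_n-v_n'|\le e^R$ for all $n\in\Lambda_{L+R^3}$. By Proposition \ref{obs} and the moment assumption, $\PP(\mathcal E^c)=O(L^de^{-\kappa R})$ for every $\kappa$. Taking $\kappa$ large, we get $\PP(\mathcal E^c)\le\eta^{k+1}$ for small $\eta$. So $\mathcal E^c$ contributes at most $1$ to the expectation in (\ref{compare}).

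Now work on $\mathcal E$. Let $\psi$ be a unit vector in the domain of $h$, and suppose that $\varepsilon=\|\tilde T_z\psi\|\le1$. The imaginary part of $\langle\psi,\tilde T_z\psi\rangle$ gives $\lambda\|\psi\|_{\tilde A}^2+\eta\le\varepsilon$. From
\[
D\psi=\tilde T_z\psi+i\eta\psi+i\lambda1_{\tilde A}\psi+(v-v')1_A\psi
\]
we obtain $\|D\psi\|^2_{\Lambda_{L+R^3}}\le Ce^{2R}\varepsilon$, with $C$ depending only on $\lambda$. Square the translates of (\ref{obs-eq}) and sum them over $\Lambda_L$. For small $\eta$ this gives
\[
1\le\|\psi\|_{\tilde A}^2+2e^{2C_dR}|\Lambda_{R^3}|\Big(\|D\psi\|^2_{\Lambda_{L+R^3}}+\|\psi\|_A^2\Big)\le e^{3C_dR}\varepsilon .
\]
Thus $\|\tilde T_z^{-1}\|^{k+1}\le e^{3C_d(k+1)R}\le\eta^{-1/2}$ on $\mathcal E$. All the bounds are uniform in $|E|\le E_*$, so (\ref{goal}) follows. \qed

\medskip
We turn to analyticity. From now on $d\ge1$, and no moments are assumed. By contour deformation and Stieltjes inversion, $\mathcal N$ is real analytic at $E$ if and only if $m_\lambda$ continues holomorphically from $\C^+$ to a neighbourhood of $E$. Define
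\[
G(w,z)=\EE\big\langle e_0,(h+w^{-1}P-z)^{-1}e_0\big\rangle,\qquad w,z\in\C^+ .
\]
This function is holomorphic in both variables, and $m_\lambda(z)=G(i/\lambda,z)$ by Lemma \ref{lloyd}. Its Taylor coefficients $G_k=\partial_z^kG/k!$ satisfy
\begin{equation}\label{trivial}
|G_k(w,z)|\le(\im z)^{-k-1}.
\end{equation}
We first compute the behaviour of $G$ as $w\to0$. For $E\in\R$ consider the closed subspace
\[
\mathcal K_E=\big\{\phi\in\ell^2(\Z^d):\ \phi=0\text{ on }A,\ \ (\Delta+u-E)\phi=0\text{ off }A\big\}.
\]
Let $\Pi_E$ be the orthogonal projection onto it. Define $\Gamma_E=\Pi_E\Delta P\Delta\Pi_E$, as an operator on $\mathcal K_E$. It is bounded and nonnegative, with $\langle\phi,\Gamma_E\phi\rangle=\|P\Delta\phi\|^2$.

\begin{lem}\label{limit}
Let $\sigma_E$ be the expected spectral measure of $\Gamma_E$ in the vector $\Pi_Ee_0$. For $\zeta\in\C^+$,
\begin{equation}\label{limit-eq}
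\lim_{\varepsilon\downarrow0}\ \varepsilon\,G(i\varepsilon,E+\varepsilon\zeta)=\int\frac{d\sigma_E(x)}{-ix-\zeta}.
\end{equation}
\end{lem}
\begin{proof}
Fix $A$ and $u$, and let $\psi_\varepsilon\in\ell^2(\Z^d)$ solve
\begin{equation}\label{eps}
(h-E-i\varepsilon^{-1}P-\varepsilon\zeta)\psi_\varepsilon=\varepsilon e_0 .
\end{equation}
Then $\|\psi_\varepsilon\|\le1/\im\zeta$. Let $\psi$ be a weak limit along a sequence $\varepsilon\downarrow0$, and put $\chi_\varepsilon=\varepsilon^{-1}P\psi_\varepsilon$. At a site $n\in A$, equation (\ref{eps}) reads
\[
\big(\varepsilon(u_n-E)-i-\varepsilon^2\zeta\big)\chi_\varepsilon(n)=\varepsilon e_0(n)-\Delta\psi_\varepsilon(n).
\]
The factor on the left has modulus at least one and tends to $-i$. So $\chi_\varepsilon$ is bounded in $\ell^2$, and along the sequence it converges to $-iP\Delta\psi$ pointwise, hence weakly. In particular $P\psi=0$. Passing to the limit in (\ref{eps}) at the sites outside $A$ shows that $\psi\in\mathcal K_E$.

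Every $\phi\in\mathcal K_E$ lies in the domain of $h$, and $(h-E)\phi=P\Delta\phi$. Pair (\ref{eps}) with $\phi$ and divide by $\varepsilon$ to get
\[
\langle P\Delta\phi,\chi_\varepsilon\rangle-\zeta\langle\phi,\psi_\varepsilon\rangle=\langle\phi,e_0\rangle .
\]
In the limit this says that $(-i\Gamma_E-\zeta)\psi=\Pi_Ee_0$, which determines $\psi$. Therefore
\[
\lim_{\varepsilon\downarrow0}\langle e_0,\psi_\varepsilon\rangle=\big\langle\Pi_Ee_0,(-i\Gamma_E-\zeta)^{-1}\Pi_Ee_0\big\rangle .
\]
This also shows that the spectral measure depends measurably on $(A,u)$. Dominated convergence gives (\ref{limit-eq}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{nonan}.}
Let $a$ be an atom of $\mu_0$, and let $n$ be a positive integer. Let $E_0$ and $r>0$ be rational numbers with
\[
I=[E_0-r,E_0+r]\subset(a-2d,a+2d).
\]
Let $X$ be the set of $\lambda\in[1/n,n]$ for which $m_\lambda$ continues from $\C^+$ to the disc $|z-E_0|<3r$ and is bounded there by $n$. By Montel's theorem and the continuity of $G$, the set $X$ is compact. Let $\mathcal X$ be the union of these countably many sets. Analyticity is an open condition, so if $\mathcal N$ is analytic at some point of $[a-2d,a+2d]$, then $\lambda\in\mathcal X$. A countable union of compact sets of capacity zero has capacity zero \cite[Chapter 3]{R}. So it suffices to derive a contradiction from the assumption that one of the sets $X$ has positive capacity.

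\smallskip
\emph{Step 1: continuation for large $\lambda$.} The compact set $Y=\{i/\lambda:\lambda\in X\}$ also has positive capacity. Let $\tau$ be its equilibrium probability measure, and put
\[
\gamma(w)=\int\log\Big|\frac{w-\overline{w'}}{w-w'}\Big|\,d\tau(w'),\qquad w\in\C^+.
\]
By Frostman's theorem \cite[Theorem 3.3.4]{R}, the potential $\int\log|w-w'|\,d\tau(w')$ is bounded below. Hence $0\le\gamma\le B$ for some finite $B>0$. The function $\gamma$ is harmonic off $Y$ and tends to zero at $\R\cup\{\infty\}$. For $0<\varepsilon<1/n$,
\begin{equation}\label{green}
\gamma(i\varepsilon)=\int\log\frac{|w'|+\varepsilon}{|w'|-\varepsilon}\,d\tau(w')\ge\frac{2\varepsilon}{n}.
\end{equation}
Put $y=\min(r/e,1/n)$. For $E\in I$ and $k\ge1$, the function
\[
\varphi_k(w)=\frac1k\log\big|y^{k+1}G_k(w,E+iy)\big|
\]
is subharmonic on $\C^+$, or identically $-\infty$. By (\ref{trivial}) it is nonpositive. For $w\in Y$, Cauchy's estimate on the circle of radius $r$ about $E+iy$ gives $|G_k|\le nr^{-k}$, so $\varphi_k\le-1$ on $Y$. The maximum principle on $\C^+\setminus Y$ now gives $\varphi_k\le-\gamma/B$. With $\alpha=1/(nB)$, it follows from (\ref{green}) and (\ref{trivial}) that
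\begin{equation}\label{coeff}
|G_k(i\varepsilon,E+iy)|\le y^{-k-1}e^{-2\alpha\varepsilon k},\qquad k\ge0,\quad0<\varepsilon<1/n .
\end{equation}
The constants $\alpha$ and $y$ do not depend on $E\in I$.

\smallskip
\emph{Step 2: a lower bound on $\Gamma_E$.} By (\ref{coeff}), the function $z\mapsto\varepsilon G(i\varepsilon,z)$ continues to the disc $|z-E-iy|<ye^{\alpha\varepsilon}$. There it is bounded by $\varepsilon y^{-1}(1-e^{-\alpha\varepsilon})^{-1}$, which stays bounded as $\varepsilon\downarrow0$. In the variable $\zeta=(z-E)/\varepsilon$ this disc contains
\[
\big\{\zeta:\ |\zeta-iy/\varepsilon|<y/\varepsilon+\alpha y\big\},
\]
and these discs exhaust the half-plane $\im\zeta>-\alpha y$. By Lemma \ref{limit} and Vitali's theorem, the continuations converge to a holomorphic function on that half-plane. By the identity theorem, this function equals the right side of (\ref{limit-eq}) off the slit $-i[0,\alpha y)$.

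Put $\xi=i\zeta$. We have shown that $\int(x-\xi)^{-1}d\sigma_E(x)$, defined off $[0,\infty)$, extends holomorphically to the half-plane $\operatorname{Re}\xi<\alpha y$. By Stieltjes inversion, $\sigma_E[0,\alpha y)=0$. By translation invariance the same holds with $e_0$ replaced by any $e_x$, and the vectors $\Pi_Ee_x$ span a dense subspace of $\mathcal K_E$. Hence for each $E\in I$, almost surely,
\begin{equation}\label{gap}
\|P\Delta\phi\|^2\ge\alpha y\,\|\phi\|^2\qquad\text{for all }\phi\in\mathcal K_E .
\end{equation}

\smallskip
\emph{Step 3: a large cluster.} Choose $\ell$ so large that $4d/(\ell+1)<\alpha y$ and that, for some integer $1\le j\le\ell$,
\[
E=a+2d\cos\theta\in I,\qquad\theta=\frac{\pi j}{\ell+1}.
\]
Let $\mathcal C=\{1,\dots,\ell\}^d$. Consider the event that $A\cap\mathcal C=\emptyset$, that $v=a$ on $\mathcal C$, and that all outside neighbours of $\mathcal C$ belong to $A$. It has positive probability, since $0<p<1$ and $\mu_0(\{a\})>0$. On this event the unit vector
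\[
\phi(x)=1_{\mathcal C}(x)\prod_{i=1}^d\sqrt{\frac2{\ell+1}}\,\sin(\theta\,x\cdot\be_i)
\]
belongs to $\mathcal K_E$. Each outside neighbour of $\mathcal C$ is adjacent to exactly one site of $\mathcal C$. Summing over the $2d$ faces,
\[
\|P\Delta\phi\|^2=\frac{4d\sin^2\theta}{\ell+1}<\alpha y .
\]
This contradicts (\ref{gap}). \qed

\medskip
\noindent{\bf Proof of Corollary \ref{sing}.}
Let $\delta=\operatorname{dist}(E,\Sigma_0)>0$. Almost surely $|v_n-E|\ge2d+\delta$ for all $n$. Let $z=E+i\eta$ with $\eta>0$, let $\psi$ be a unit vector in the domain of $h$, and put $\varepsilon=\|(h-i\lambda P-z)\psi\|$. Taking imaginary parts gives $\lambda\|P\psi\|^2\le\varepsilon$. Restricting to the complement of $A$ gives $(2d+\delta)\|(1-P)\psi\|\le2d+\varepsilon$. Thus
\[
1\le\sqrt{\frac\varepsilon\lambda}+\frac{2d+\varepsilon}{2d+\delta},
\]
so $\varepsilon\ge c$ for some $c=c(d,\lambda,\delta)>0$. By Lemma \ref{lloyd}, the Taylor series of $m_\lambda$ at $z$ has radius of convergence at least $c$. Taking $\eta<c$ proves analyticity at $E$.

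For the second statement, note that the set where $\mathcal N$ is not analytic is closed. By Theorem \ref{nonan} it contains $[a-2d,a+2d]$ for every atom $a$, and the union of these intervals is dense in $\Sigma_0$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{fourier}.}
The norm of $h-i\lambda P$ has a deterministic bound. So (\ref{m}) gives $\rho^{(k)}(E)=O(|E|^{-k-1})$ as $|E|\to\infty$. Together with Theorem \ref{smooth}, this shows that all derivatives of the probability density $\rho$ are integrable, which proves the first claim. Exponential decay of $\hat\nu$ would make $\rho$ analytic in a strip around $\R$, contrary to Theorem \ref{nonan}. \qed

\appendix
\section{Appendix}
We show that neither the restriction on the dimension nor the restriction on the tails can simply be removed from Theorem \ref{smooth}. The first example is Halperin's argument, as presented in \cite{ST}.

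\begin{prop}
Let $0<p<1$ and $\lambda>0$, and let $\mu_2$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $d=1$ and $\mu_0=\frac12(\delta_0+\delta_b)$ with $b>1$. Then $\mathcal N$ is not locally H\"older continuous of any order greater than $2\log\frac2{1-p}\big/\log b$.
\item[(ii)] Let $d\ge1$ and $\mu_0(\{0\})>0$. Suppose that $\mu_0\{|x|\ge t\}\ge ct^{-q}$ for some $c,q>0$ and all large $t$. Then $\mathcal N$ is not locally H\"older continuous of any order greater than $2dq$.
\end{enumerate}
In particular $\mathcal N$ is not $C^1$ if $b$ is large in (i), or if $q<1/(2d)$ in (ii).
\end{prop}
\begin{proof}
Let $S$ be a finite set. Suppose that, with probability at least $\beta$, some nonzero $\phi$ supported in $S$ has $\|(H^\omega-E)\phi\|\le\varepsilon\|\phi\|$. Put $I=[E-2\varepsilon,E+2\varepsilon]$. On that event $\|E_{H^\omega}(I)\phi\|^2\ge\frac34\|\phi\|^2$, so $\sum_{n\in S}\langle e_n,E_{H^\omega}(I)e_n\rangle\ge\frac34$. Taking expectations,
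\begin{equation}\label{lower}
\nu[E-2\varepsilon,E+2\varepsilon]\ge\frac{3\beta}{4|S|}.
\end{equation}

For (i), define $\theta\in(0,1/b)$ by $b=\theta^{-1}-\theta$, and put $E=\theta^{-1}+\theta$. With probability at least $\big(\frac{1-p}2\big)^{2\ell+1}$ we have $\omega_0=b$ and $\omega_n=0$ for $0<|n|\le\ell$. Then $\phi(n)=\theta^{|n|}1_{\Lambda_\ell}(n)$ satisfies
\[
\|(H^\omega-E)\phi\|\le2\theta^\ell\le2b^{-\ell}\|\phi\| .
\]
Apply (\ref{lower}) and let $\ell\to\infty$.

For (ii), with probability at least $c't^{-2dq}$ we have $\omega_0=0$ and $|\omega_n|\ge t$ for all $n\sim0$. Then $\phi=e_0-\sum_{n\sim0}\omega_n^{-1}e_n$ satisfies
\[
\|H^\omega\phi\|=\Big\|\Delta\sum_{n\sim0}\omega_n^{-1}e_n\Big\|\le\frac{(2d)^{3/2}}{t}\,\|\phi\| .
\]
Apply (\ref{lower}) with $E=0$ and let $t\to\infty$.
\end{proof}

\end{document}
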